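# Optimal Control over a Fixed Acyclic Network with Unreliable Links: PSPACE-Completeness and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic control by a team of controllers that forward what they know over links with independent packet drops. Asghari, Ouyang and Nayyar solved this problem by Riccati recursions for a star with perfect downlinks, and suggested an extension to directed acyclic graphs. We show that the linear form of their solution extends, but that its tractability does not unless P = PSPACE. If plants are coupled only along perfect links and the cost is positive definite, the finite-horizon optimal strategy is linear and independent of the noise law on every graph. Yet on one acyclic graph with 51 nodes, deciding whether the optimal cost is below a threshold is PSPACE-complete, and approximation is equally hard. Nearly optimal strategies on this graph have no polynomial-size implementation unless PSPACE ⊆ P/poly. On a second acyclic network, with fixed drop probabilities and one scalar unstable plant, it is undecidable whether a given time-invariant quadratic cost can be kept finite on average. The first construction uses exponentially small drop probabilities and ill-conditioned costs. The second uses singular control weights and a critical growth rate.

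## I. Introduction

Vehicle fleets, power networks and sensor arrays are run by several controllers that exchange data over wireless links, and such links lose packets. Two questions organize the study of these networked control systems (NCSs). How can the optimal controllers be computed? When can the cost be kept finite at all?

For a single controller, the standard answers are a modified Riccati equation and a threshold on the drop probability [3]. Over a relay network, the threshold is determined by a cut [4]. For several controllers with perfect links, an explicit state-feedback solution is known when information travels at least as fast as the dynamics [5]; see [6] for recent work on partially nested problems. Random delays between two controllers are treated in [7], under the assumption that both controllers know the delays.

Asghari, Ouyang and Nayyar [1] solved a problem in which the links *between* controllers are unreliable. Their local controllers report to a remote controller over lossy uplinks and hear from it over perfect downlinks. The downlinks make the drop history known to everyone, so the common information approach [8] applies. The optimal strategies are linear, do not depend on the noise law, and cost about as much to compute as a centralized regulator. An eigenvalue test decides whether the long-run cost is finite [2]. The conclusion of [1] proposes directed acyclic graphs with unreliable links as the next case. That case is the subject of this paper.

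If the graph is part of the input, exact computation is hard for a simple reason: the probability that data reach a node is a network reliability [9]. This leaves room for what control theory would accept as a solution, such as one Riccati equation for each subset of controllers. The substantive question is whether a *fixed* graph admits a method that is polynomial in the horizon and the matrix dimensions.

Known lower bounds do not answer it. Those for decentralized decision-making concern discrete or nonconvex problems [10]–[12]. The undecidability theorem of [13] concerns worst-case switching. The hardness results of [14], [15] concern exponentially large matrices described succinctly. Our problem is convex, its randomness is independent over time, and its matrices are written out in full.

### Contributions of the Paper

1. For positive definite costs and coupling along perfect links, linearity and independence of the noise law hold on every network (Theorem 1). This step adapts arguments of [5], [16], [17].
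2. On one fixed acyclic graph, the finite-horizon problem is PSPACE-complete when costs and drop probabilities are given in binary (Theorem 2). The hardness extends to approximation and to the online evaluation of any nearly optimal strategy.
3. On another fixed acyclic network, finiteness of the optimal average cost is undecidable for positive semi-definite costs (Theorem 3). So is mean-square stabilizability when noise enters at one node and control effort is unconstrained (Corollary 1).

We know of no earlier results of the second or third kind for a convex linear-quadratic NCS. The proofs borrow chains of indistinguishable failure patterns from distributed computing [18], [19], and the coding of stacks by real numbers from [20].

### A. Notation

Subscripts index time and superscripts index nodes. PSD and PD mean positive semi-definite and positive definite. For a bit $y$, we write $\bar y=1-y$. The string $x$ followed by $y$ is $xy$, and $|x|$ is the length of $x$. For a vector, $|\cdot|$ is the Euclidean norm.

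### B. Organization

Section II gives the model, and Section III the form of the optimal strategies. Section IV contains the main results, and Section V discusses their scope. Section VI concludes. Proofs are collected in the Appendices.

## II. System Model and Problem Formulation

Each node $i$ of a finite directed graph has a controller with action $U^i_t$ and a plant
$$X^i_{t+1}=\sum_j\big(A^{ij}X^j_t+B^{ij}U^j_t\big)+W^i_t. \tag{1}$$
A state or action may have dimension zero. Initial states and noises are independent, with zero means and finite second moments.

*Communication model:* Link $e$ has a delay $\tau^e\in\{0,1\}$. At each time it fails with probability $p^e<1$, independently of everything else. A link with $p^e=0$ is *perfect*. The collection of all link states is $\Gamma$. As in [1], physical coupling follows perfect links: $A^{ij}=0$ and $B^{ij}=0$ unless $j=i$ or there is a perfect link from $j$ to $i$.

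Call $v=(i,t)$ a *vertex*. The arc $(i,t)\to(i,t+1)$ is always open. A link $e$ from $j$ to $i$ gives an arc $(j,t)\to(i,t+\tau^e)$, which is open unless $e$ fails at time $t$. The *past* $\mathcal P(v)$ consists of $v$ and all vertices with an open path to $v$. The *view* $L^v$ lists $\mathcal P(v)$ and the states of all arcs entering its vertices.

*Information structure and cost:* Controllers observe their own plants and incoming links, and forward everything they know. The information at $v$ is therefore
$$H^v=\big(L^v,\ \{X^u:u\in\mathcal P(v)\}\big). \tag{2}$$
A strategy $g$ chooses $U^v=g^v(H^v)$, where $g^v$ is Borel measurable and $U^v$ has finite second moment. Let $S_t$ stack all states and actions at time $t$. The stage cost is $c_t=S_t^\top R_tS_t$.

**Problem 1.** Given a horizon $T$ and PD matrices $R_{0:T}$, find
$$J^*=\inf_g J(g),\qquad J(g)=\mathbb E^g\sum_{t=0}^T c_t.$$

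**Problem 2.** Given a PSD matrix $R$, with $R_t=R$ for all $t$, decide whether some strategy satisfies
$$\limsup_{T\to\infty}\frac1{T+1}\,\mathbb E^g\sum_{t=0}^Tc_t<\infty.$$

In complexity statements about Problem 1, $T$ is written in unary. All matrices, covariances and probabilities are listed as rational numbers in binary.

**Remark 1.** The network of [1] is a star with zero delays, lossy uplinks and perfect downlinks. Its uplinks carry only the current state. Appending past states to the state vector turns this into (2), so the recursions of [1] solve Problem 1 on that star.

## III. Equivalent Problem and Optimal Control Strategies

Put $\Xi^{(i,0)}=X^i_0$ and $\Xi^{(i,t)}=W^i_{t-1}$ for $t\ge1$. We first remove the dependence of the information on the strategy.

**Lemma 1.** The action processes generated by strategies are exactly those in which each $U^v$ is a square-integrable function of $\big(L^v,\{\Xi^u:u\in\mathcal P(v)\}\big)$.

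*Proof.* See Appendix A.

Both problems are thus convex. Fix a vertex $v$, and consider gains $K^{uv}(L^u)$ that vanish when $v\notin\mathcal P(u)$. Only views of positive probability are considered. Apply the actions $U^u=K^{uv}(L^u)\Xi^v$ with all other disturbances set to zero. The trajectory $S=(S_0,\dots,S_T)$ then has the form $\Phi^v(\Gamma)\Xi^v$.

With $\mathbf R=\operatorname{diag}(R_0,\dots,R_T)$, the function
$$\mathbb E\operatorname{tr}\big((\Phi^v)^\top\mathbf R\,\Phi^v\big) \tag{3}$$
is a strictly convex quadratic in finitely many unknown gains.

**Theorem 1.** For each $v$, let the gains minimize (3). The almost surely unique optimal actions in Problem 1 are
$$U^u=\sum_{v\in\mathcal P(u)}K^{uv}(L^u)\,\Xi^v.$$
The gains do not depend on the laws of the initial states or noises, and
$$J^*=\sum_v\operatorname{tr}\Big(\mathbb E\big[(\Phi^v)^\top\mathbf R\,\Phi^v\big]\operatorname{cov}(\Xi^v)\Big). \tag{4}$$

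*Proof.* See Appendix A.

A controller can have exponentially many views. In [1], a few recursively updated estimates summarize them. We now show that this simplification cannot be expected in general.

## IV. Complexity of Optimal Control

### A. Finite horizon

**Theorem 2.** Given an instance of Problem 1 and a rational $\theta$, deciding whether $J^*\le\theta$ is in PSPACE. There is a directed acyclic graph $\mathcal G_1$, with 51 nodes and fixed delays, for which the following hold.

1. The decision problem on $\mathcal G_1$ is PSPACE-complete. It remains PSPACE-hard when an integer $\ell$ is also given in unary, with the promise that $J^*\le\theta$ or $J^*>2^\ell\theta$.
2. For every language in PSPACE there is a sequence of instances on $\mathcal G_1$, the $\ell$-th constructible in time polynomial in $\ell$, with the following property. Given any strategy of cost at most $2^\ell J^*$ for the $\ell$-th instance, membership of any word of length $\ell$ can be decided in polynomial time with two evaluations of one control law.

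These instances have a single plant, whose state is a random sign that stays constant in time.

*Proof.* See Appendix B.

**Remark 2.** Part 1 excludes a polynomial-time recursion for the optimal cost unless P = PSPACE. Part 2 applies even after unlimited offline computation: polynomial-size circuits for these nearly optimal control laws would imply PSPACE ⊆ P/poly.

The proof treats a drop history as a stack. A receiver sees the upstream history only up to its last successful reception, so receivers with different reception times see stacks of different heights. A quadratic penalty on their disagreement implements a push or a pop. Two such stacks simulate a Turing machine.

### B. Infinite horizon

We use an intermediate least-squares problem. Fix $\rho>1$. A *weighted system with $d$ registers* has finitely many unknowns and equations.

- At scale $n\ge1$, unknown $u_\alpha$ is a real function of $k\in\{0,\dots,n\}^d$. It depends only on a prescribed set of coordinates, called its *scope*.
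- Equation $e$ has a residual $r_e(k)=\sum_\alpha c_{e\alpha}u_\alpha(k)-c_{e0}$ with integer coefficients.
- Equation $e$ also has an exponent $w_e(n,k)=\min_{f\in\mathcal F_e}f(n,k)$. Here $\mathcal F_e$ is a finite nonempty set of integer linear forms $f=f_0n+\sum_jf_jk_j$.

The *energy* of the system at scale $n$ is
$$E_n=\min_u\sum_e\sum_k\rho^{\,w_e(n,k)}\,r_e(k)^2. \tag{5}$$
The negative $\ell_1$ norm of a vector of integer linear forms is an allowed exponent. So is the sum of two allowed exponents.

A network can realize any such system. The registers are the times elapsed since the last successes of $d$ links.

**Lemma 2.** Fix $d$, an integer $\beta\ge1$, and a finite set $\mathcal F$ of forms with coefficients less than $\beta$ in absolute value. Put $\lambda=\rho^{\beta(d+1)}$. There is an acyclic network with zero delays, whose graph does not depend on $\rho$, with the following property. Its only plant is
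$$X^0_{t+1}=\lambda X^0_t+W^0_t,\qquad \mathbb E(X^0_0)^2=\mathbb E(W^0_t)^2=1. \tag{6}$$
From any weighted system with forms in $\mathcal F$, one can compute an integer matrix $C$ such that, for $R=C^\top C$ and a constant $\kappa\ge1$:

1. every strategy satisfies $\mathbb E c_t\ge\kappa^{-1}\sum_{n=1}^{t+1}E_n$ for all $t$;
2. some strategy satisfies $\mathbb E c_t\le\kappa\sum_{n=1}^{t+1}E_n$ for all $t$.

*Proof.* See Appendix C.

**Lemma 3.** From a Turing machine one can compute a weighted system with four registers such that the following holds for every $\rho>1$. If the machine halts on empty input, then $\sup_nE_n<\infty$. Otherwise $E_n\ge n^2/(548^2\rho)$ for all $n\ge9$. The forms belong to a fixed finite set, with $|f_0|\le2$ and $|f_j|\le3$.

*Proof.* See Appendix D.

**Lemma 4.** Any weighted system can be effectively transformed into one with two more registers and energy $\eta_nE_n$, where
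$$\frac1{\rho(2n+2)}\le\eta_n=O(1/n).$$
If $i,i'$ are the new coordinates, each new form is an old form plus one of $-i-i'$, $\ \pm(i-i')$, $\ i+i'-2n$.

*Proof.* See Appendix E.

**Theorem 3.** There is a directed acyclic graph $\mathcal G_2$ with zero delays such that, for every $\lambda>1$, drop probabilities can be fixed with the following property. Let (6) be the only plant. From a Turing machine one can compute action dimensions and an integer PSD matrix $R$ such that:

1. if the machine halts on empty input, some strategy has $\sup_t\mathbb E c_t<\infty$;
2. otherwise, there is $c>0$ such that every strategy has $\mathbb E c_t\ge c(t-7)$ for all $t$.

Hence Problem 2 is undecidable for this fixed network and plant.

*Proof.* See Appendix F.

**Corollary 1.** There is a fixed acyclic network with rational drop probabilities on which the following problem is undecidable: given integer matrices $A,B$ in (1), does some strategy achieve $\sup_t\mathbb E|X_t|^2<\infty$? Noise enters at one node only, and no uniform bound is imposed on the control effort.

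*Proof.* See Appendix F.

### C. Special cases

*1) Acknowledged links:* Suppose that every sender also learns the states of its outgoing links. Replace each lossy link by a perfect link to a new relay, followed by the lossy link. The relay has no action, and its acknowledgments can travel only to a receiver that already knows them. Theorems 2 and 3 therefore hold with hop-by-hop acknowledgments on these larger fixed graphs.

*2) Announced link states:* Suppose instead that all link states are announced to all controllers. The instances of Theorem 2 then separate over times and link patterns. The least cost for a pattern depends only on the set of controllers that know the plant state. This set is a Markov chain on the subsets of the nodes, so $J^*$ is computable in polynomial time on a fixed graph.

## V. Discussion

### A. The role of common information

The hard instances in Theorems 2 and 3 involve no signaling, since actions do not affect any observation. They also involve no nonlinear dependence on the plant state. The difficulty is that a controller does not know which packets the others have received. By Section IV-C, acknowledging each hop does not remove it, while announcing all link states makes the finite-horizon instances easy. The perfect downlinks of [1] supply exactly such an announcement.

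### B. Limits of the results

Theorem 2 uses action dimensions that grow polynomially. Its probabilities and weights have polynomially many bits, but exponentially small or large values. The recursions of [1] handle such data in polynomial time. The theorem does not exclude efficient approximation on a fixed network with well-conditioned data.

In Theorem 3 the control block of $R$ is singular, whereas [1] and [2] assume that it is PD. The instances are also critical. Setting the unknowns of Lemma 3 to zero shows that the final energies are bounded. Lowering $\lambda$ while keeping the drop probabilities therefore makes the cost finite. We prove that the finiteness question has no algorithmic criterion. We do not prove that a critical growth rate is uncomputable, or that stabilizability is undecidable when all noise covariances are PD.

## VI. Conclusion

When plants are coupled only along perfect links, the linear structure found in [1] persists on every network. Its computational simplicity depends on the network. One acyclic graph makes the finite-horizon problem PSPACE-complete, and another makes finiteness of the average cost undecidable for PSD weights. It remains to classify the graphs that admit polynomial-time solutions.

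## Appendix A: Proofs of Lemma 1 and Theorem 1

*Lemma 1.* If $u\in\mathcal P(v)$, then $\mathcal P(u)\subseteq\mathcal P(v)$ and $L^v$ determines $L^u$. Every vertex whose state or action appears on the right of (1) lies in the past of $(i,t+1)$. Induction on time shows that $H^v$, and hence $U^v$, is a function of $L^v$ and the disturbances in $\mathcal P(v)$.

Conversely, suppose that such functions are prescribed and have been implemented before time $t$. A controller at time $t$ can compute all earlier actions in its past. It then recovers each disturbance in its past from (1), and evaluates its prescribed function. ∎

*Theorem 1.* The proposed actions are feasible by Lemma 1, and produce $S^*=\sum_v\Phi^v\Xi^v$. Take any other feasible actions, and let $\Delta U$ and $\Delta S$ be the differences in actions and trajectories.

The matrix $\mathbb E[\Delta U^u(\Xi^v)^\top\mid\Gamma]$ is a function of $L^u$. It vanishes when $v\notin\mathcal P(u)$, by independence and zero means. It is therefore an allowed variation of $K^{uv}$. Since (1) is linear with deterministic coefficients, the resulting variation of $\Phi^v$ is $\Psi^v=\mathbb E[\Delta S(\Xi^v)^\top\mid\Gamma]$. Stationarity of (3) gives
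$$\mathbb E[\Delta S^\top\mathbf RS^*]=\sum_v\mathbb E\operatorname{tr}\big((\Psi^v)^\top\mathbf R\,\Phi^v\big)=0.$$
The other strategy thus has excess cost $\mathbb E[\Delta S^\top\mathbf R\Delta S]$, which proves optimality and uniqueness. Independence gives (4). ∎

## Appendix B: Proof of Theorem 2

### Step 1: Membership in PSPACE

The minimizer of (3) solves a nonsingular linear system of exponential size. Each coefficient is a sum over link patterns and is computable in polynomial space. Determinants, sums and products of integers can be computed in space $O(\log^2s)$ on inputs of length $s$ [21], [22].

By Cramer's rule and (4), the rational number $J^*$ results from a constant number of such stages, each with output of exponential length. Recomputing intermediate bits when they are needed uses polynomial space.

### Step 2: Stack programs

A *program* has two binary stacks and $Q$ states. Each state specifies both stack heights, which are at most $T$. A state may push a given bit, pop a bit and branch on it, or have no instruction. There are accepting and rejecting states, which have no instruction and both heights zero.

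A polynomial-space Turing machine that always halts is simulated, on inputs of a given length, by a program of polynomial size. The stacks hold the tape on the two sides of the head and are emptied before halting. Every input corresponds to a configuration of this program.

Let $\psi(q,x,x')$ be $1$ if the run from configuration $(q,x,x')$ accepts, and $0$ otherwise. Each push, and each branch of a pop, gives an identity
$$\psi(q,x,x')=\psi(q',xy,x')\quad\text{for all }x\in\{0,1\}^h,\ x'\in\{0,1\}^{h'}, \tag{7}$$
possibly with the stacks exchanged. Here $q,q',y,h,h'$ are fixed. For a pop, the machine moves from the right side to the left side.

### Step 3: The graph

Node $0$ has the constant state $\xi$, uniform on $\{-1,1\}$. A vertex is *informed* if its past contains $(0,0)$. A link of *weight* $c$ has drop probability $\delta^c$, with $\delta$ chosen below. Delays are zero unless stated.

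For each stack, use the following twelve nodes.

- There are nodes $m^0,m^1,r$. For $y=0,1$, link $a^y:0\to m^y$ has weight $4$, and link $b^y:m^y\to r$ has weight $2$.
- There are three *taps* $k^0,k^1,k^*$, each with perfect links from $m^0,m^1,r$. The link $m^y\to k^y$ has delay one.
- Each tap $k^\sigma$ feeds two *ports* $z^{\sigma,1}$ and $z^{\sigma,7}$, through links of weights $1$ and $7$.

Two ports of a stack are *adjacent* if, for some $y$, they are consecutive in the list
$$z^{*,1},\quad z^{y,7},\quad z^{y,1},\quad z^{*,7},\quad z^{*,1}. \tag{8}$$

Only the remaining nodes have actions, and all their incoming links are perfect.

- A *holder* hears node $0$, one port of one stack, and port $z^{*,1}$ of the other stack. There are 11 holders. The *main holder* hears both ports $z^{*,1}$.
- A *helper* hears two adjacent ports of one stack and port $z^{*,1}$ of the other. There are 14 of these. One further helper hears only the two ports $z^{*,1}$.

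The graph is acyclic and has $1+24+11+15=51$ nodes.

### Step 4: Coding strings by failures

A *pattern* is the set of failed arcs, and its weight is the sum of their weights. For $x=x_0\cdots x_{h-1}$, define
$$F(x)=\{a^0_t,\ a^1_t,\ b^{x_t}_t:0\le t<h\},\qquad F^-(xy)=F(xy)\setminus\{a^y_h\}.$$
These sets have weights $10h$ and $10h+6$. For a port $z$, let $O_z(h)$ be the failures of its incoming link at times $h,\dots,T$.

For identity (7), assign the following *codes* $(F,\text{height})$ to the five stages in (8).

| Stage | Port | Failure sets $F$, for all $x\in\{0,1\}^h$ | Height |
|---|---|---|---|
| 0 | $z^{*,1}$ | $F(x)$ | $h$ |
| 1 | $z^{y,7}$ | $F^-(xy)$ | $h+1$ |
| 2 | $z^{y,1}$ | $F^-(xy)$, $F(x\bar y)$ | $h+1$ |
| 3 | $z^{*,7}$ | $F(xy)$, $F(x\bar y)$ | $h+1$ |
| 4 | $z^{*,1}$ | $F(xy)$, $F(x\bar y)$ | $h+1$ |

A *code view* of the corresponding holder is its view at time $T$ under the pattern consisting of $F\cup O_z(\text{height})$ on this stack and $F(x')\cup O_{z^{*,1}}(h')$ on the other.

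A code view displays every failure in its defining pattern. Different codes therefore give different views, and any pattern that produces a code view contains all these failures. Both ports in a code view are uninformed.

At stage 2, replacing $F^-(xy)$ by $F(xy)$ does not change the view. Indeed, $b^y_h$ fails and $m^y\to k^y$ is delayed, so $(m^y,h)$ is outside the holder's past.

For the pair of stages $(i,i+1)$, a *nominal pattern* consists of:

- $F^-(xy)$ if $i=0,1$, or one of $F(xy),F(x\bar y)$ if $i=2,3$;
- the sets $O_z(\text{height})$ for the two ports;
- $F(x')\cup O_{z^{*,1}}(h')$ on the other stack.

All nominal patterns of a pair have the same weight, denoted by $K$. In each of them the pair's helper is uninformed. Both holders have code views of the same strings, except that stage 0 records $x$ where stage 1 records $xy$.

**Claim 1.** Suppose that a pattern has weight at most $K$, leaves the pair's helper uninformed at time $T$, and gives one of the two holders a code view. Then the pattern is nominal.

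*Proof.* Tap $k^*$ is uninformed at time $t$ exactly when $a^0_s$ and $a^1_s$ fail for all $s\le t$. Tap $k^y$ is uninformed at time $t$ exactly when both fail for all $s<t$, the arc $a^{\bar y}_t$ fails, and at least one of $a^y_t,b^y_t$ fails.

A port $z$ is uninformed at time $T$ exactly when, for some $j\in\{0,\dots,T+1\}$, all of $O_z(j)$ fails and its tap is uninformed at time $j-1$. The last condition is void for $j=0$. With $|x|=h$, the least additional weight needed to keep the tap uninformed is as follows.

| Failures present | Tap $k^*$ | Tap $k^y$ |
|---|---|---|
| $F(x)$ | $8(j-h)$ if $j>h$ | $8(j-h)-2$ if $j>h$ |
| $F^-(xy)$ | $8(j-h)-4$ if $j>h$ | $8(j-h)-6$ if $j>h+1$ |

In all other cases it is zero.

Start from the failures displayed in the given code view. To keep the pair's other port uninformed, we must add at least a table entry plus $c(T+1-j)$, where $c$ is that port's weight. The cheapest addition is unique in each case.

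- If $c=1$, take the largest $j$ with table entry zero.
- If $c=7$ and $F(x)$ is present, take $j=h$ for tap $k^*$. For tap $k^y$, take $j=h+1$ and complete $F(x)$ to $F^-(xy)$.
- If $c=7$ and $F^-(xy)$ is present, take $j=h+1$. For tap $k^*$ this completes the set to $F(xy)$. For tap $k^y$ no upstream failure is added.

These rules also apply to $F(xy)$ and $F(x\bar y)$, with $h+1$ in place of $h$.

Apply them in both directions along (8). With one exception, the cheapest completion is a nominal pattern, which already has weight $K$ and leaves room for no further failure. The exception is the code $F(x\bar y)$ at stage 2, paired with stage 1. On this stack its cheapest completion has weight $10h+9+8(T-h)$, while a nominal pattern has weight $10h+6+8(T-h)$. That case exceeds $K$ and cannot occur. ∎

### Step 5: The cost

Give the main holder a scalar action $V_q$ for each program state. For each identity (7), let $Y_0=V_q$ and $Y_4=V_{q'}$, and give the holders of stages 1, 2, 3 new scalar actions $Y_1,Y_2,Y_3$. At time $T$, charge
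$$\delta^{-K}(Y_i-Y_{i+1}-Z)^2,\qquad i=0,1,2,3. \tag{9}$$
Each term uses the nominal weight $K$ of its pair and a new action $Z$ of that pair's helper.

Also charge the boundary terms
$$\delta^{-2(T+1)}(V_{\rm accept}-\xi-Z)^2,\qquad \delta^{-2(T+1)}(V_{\rm reject}-Z)^2, \tag{10}$$
using new actions of the further helper. By the first rule in Claim 1, only one pattern of weight at most $K=2(T+1)$ leaves this helper uninformed. In it, the links into both ports $z^{*,1}$ always fail and nothing else fails. Call this pattern nominal. It codes two empty stacks.

Finally, add $\delta|S_t|^2$ at every time. All $R_t$ are then PD.

Let $M=20(T+1)$ be the number of lossy arcs, $G$ the number of terms (9)–(10), and $D$ the total action dimension. Put
$$\theta=\delta\,(G2^M+D+T+1),\qquad \Lambda=4Q\,4^T+2.$$
Choose $\delta$ to be a power of two such that $2^\ell\theta\le1/(32\Lambda^2)$. All data can be taken to have polynomial length, and $M\delta\le1/2$.

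### Step 6: Bounds on the cost

*Upper bound.* Use zero actions before time $T$. At time $T$, on a code view, let each holder action be $\xi$ times the value of $\psi$ at the coded configuration. Stages 1, 2, 3 use state $q'$. On all other views let the action be zero.

An informed helper knows $\xi$ and the relevant holders' views, so it can cancel its term exactly. Let an uninformed helper use zero.

By Claim 1 and (7), each residual vanishes on all patterns of weight at most $K$. Elsewhere its absolute value is at most one, and those patterns have total probability at most $2^M\delta^{K+1}$. All actions have absolute value at most one. Hence $J^*\le\theta$.

*Lower bound.* Take any strategy, with cost $J$. Define the *gain* of an action $Y$ as $\mathbb E[Y\xi\mid\Gamma]$. It depends only on the controller's view and vanishes when the controller is uninformed.

A nominal pattern has probability at least $\delta^K(1-\delta)^M\ge\delta^K/2$. Jensen's inequality shows that, on this pattern, the two gains compared in (9) or (10) differ by at most $\sqrt{2J}$.

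A halting run has at most $Q4^T$ steps. Each step is matched by four consecutive nominal patterns, and the holder shared by two consecutive patterns has the same view in both. Summing along an accepting or rejecting run gives
$$\big|\text{gain of }V_q\text{ on the code view of }(x,x')-\psi(q,x,x')\big|\le(\Lambda-1)\sqrt{2J}. \tag{11}$$

If $J\le2^\ell J^*$, the right side is at most $1/4$. The gain is obtained by evaluating the main holder's law at $\xi=1$ and $\xi=-1$. This proves part 2.

For part 1, prepend states that push a given input, starting from empty stacks. Add a boundary term $\delta^{-2(T+1)}(V_{\rm start}-Z)^2$, and include it in the counts defining $\theta$. If the machine rejects, the strategy above still has cost at most $\theta$. If it accepts, (11) and the new term give $1\le\Lambda\sqrt{2J}$ for every strategy. Thus $J^*\ge1/(2\Lambda^2)>2^\ell\theta$. ∎

## Appendix C: Proof of Lemma 2

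*The network.* For each register $j$, take nodes $m_j,r_j$. Link $a_j:0\to m_j$ has drop probability $\rho^{-2\beta}$, and link $b_j:m_j\to r_j$ has drop probability $\rho^{-\beta}$.

For each $I\subseteq\{1,\dots,d\}$, a holder has perfect links from node $0$ and from each $r_j$ with $j\in I$.

For each $f\in\mathcal F$, a helper has perfect links from all $r_j$. It also has a link from each $m_j$ with drop probability $\rho^{-(\beta-f_j)}$, and a link from node $0$ with drop probability $\rho^{-(2\beta-f_0)}$.

*The cost.* Unknown $u_\alpha$ becomes an action $U_\alpha$ of the holder for its scope. For each equation $e$ and each $f\in\mathcal F_e$, the holder for $\{1,\dots,d\}$ has an action $Y_{ef}$, and helper $f$ has an action $Z_{ef}$. The stage cost is
$$\sum_e\Big[\Big(\sum_\alpha c_{e\alpha}U_\alpha-c_{e0}X^0-\sum_{f\in\mathcal F_e}Y_{ef}\Big)^2+\sum_{f\in\mathcal F_e}(Y_{ef}-Z_{ef})^2\Big]. \tag{12}$$
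It has the form $|CS_t|^2$ with $C$ an integer matrix.

*Two probability estimates.* Write $X^0_t=\sum_{s=0}^t\lambda^{t-s}\Xi_s$, where $\Xi_s=\Xi^{(0,s)}$. Fix $s$, and consider the window of $n=t-s+1$ slots from $s$ to $t$. The *age* of register $j$ is the number of consecutive failures of $b_j$ at the end of this window. Call a helper uninformed if $(0,s)$ is outside its past at time $t$.

Let $\mathcal C(k)$ be the event that the ages equal $k$ and each $a_j$ fails in the first $n-k_j$ slots. Let $\mathcal D_f(k)$ be the event that helper $f$'s link from node $0$ fails in all $n$ slots, and its link from each $m_j$ fails in the last $k_j$ slots. These events are independent, and together they leave the helper uninformed. Since
$$(2\beta-f_0)n+\sum_j\big[2\beta(n-k_j)+\beta k_j+(\beta-f_j)k_j\big]=2\beta(d+1)n-f(n,k),$$
we have
$$\mathbb P\big(\mathcal C(k)\cap\mathcal D_f(k)\big)\ge(1-\rho^{-1})^d\,\lambda^{-2n}\rho^{f(n,k)}. \tag{13}$$

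Conversely, suppose that the ages equal $k$ and helper $f$ is uninformed. Then $\mathcal C(k)$ holds and its link from node $0$ fails throughout the window. For each $j$ there is also an $i\in\{0,\dots,k_j\}$ such that $a_j$ fails for $i$ further slots, and the link from $m_j$ to the helper fails in the remaining $k_j-i$ slots. The probability of these last failures is $\rho^{-(\beta-f_j)k_j}\rho^{-(\beta+f_j)i}$. Summing over $i$, with $\beta+f_j\ge1$, gives
$$\mathbb P(\text{ages}=k,\ f\text{ uninformed})\le(1-\rho^{-1})^{-d}\,\lambda^{-2n}\rho^{f(n,k)}. \tag{14}$$

*Upper bound.* Each action is a sum of contributions, one for each $s\le t$. Take a minimizer of (5) at scale $n$, and let $k$ be the ages in the window.

- The contribution to $U_\alpha$ is $\lambda^{n-1}\Xi_su_\alpha(k)$.
- The contribution to $Y_{ef}$ is $\lambda^{n-1}\Xi_sr_e(k)$ for the first form $f$ attaining $w_e(n,k)$, and zero for the other forms.
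- The contribution to $Z_{ef}$ equals that to $Y_{ef}$ if the helper is informed, and is zero otherwise.

Each controller has the information these formulas require. The first square in (12) vanishes. Cross terms between different $s$ have zero expectation, so (14) gives $\mathbb Ec_t\le\kappa\sum_{n\le t+1}E_n$.

*Lower bound.* Given $\Gamma$, the variables $\Xi_0,\dots,\Xi_t$ are orthonormal. For any strategy, Bessel's inequality gives
$$\mathbb Ec_t\ge\sum_{s=0}^t\mathbb E\,\big|\mathbb E[CS_t\,\Xi_s\mid\Gamma]\big|^2. \tag{15}$$
Fix $s$, and define
$$u_\alpha(k)=\lambda^{1-n}\,\mathbb E[U_\alpha\Xi_s\mid\mathcal C(k)],\qquad y_{ef}(k)=\lambda^{1-n}\,\mathbb E[Y_{ef}\Xi_s\mid\mathcal C(k)].$$
The event $\mathcal C(k)$ is an intersection of independent events, one for each register. Since $U_\alpha$ depends only on the disturbances and on the registers in its scope, $u_\alpha$ has the required scope.

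Conditioning also on $\mathcal D_f(k)$ does not change $y_{ef}(k)$, and makes the conditional mean of $Z_{ef}\Xi_s$ zero. The events $\mathcal C(k)$ are disjoint. By Jensen's inequality and (13), term $s$ of (15) is at least
$$\lambda^{-2}(1-\rho^{-1})^d\sum_{e,k}\rho^{w_e(n,k)}\Big[\Big(r_e(k)-\sum_fy_{ef}(k)\Big)^2+\sum_fy_{ef}(k)^2\Big].$$
By Cauchy–Schwarz, the bracket is at least $r_e(k)^2/(|\mathcal F|+1)$. The expression is therefore at least $\kappa^{-1}E_n$ for a suitable $\kappa$. Summing over $s$ completes the proof. ∎

## Appendix D: Proof of Lemma 3

Simulate the Turing machine by a finite control with two unbounded binary stacks. Its instructions are push, pop and branch, and halt. It starts in state $q_0$ with empty stacks. By first pushing coded bottom markers, it ensures that it never pops an empty stack.

Represent a push of $y$ by the map $\pi_y(z)=(z+2y)/3$ on one coordinate of $[0,1]^2$. A pop of $y$ applies the inverse map.

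Write the four registers as $(k,k')$, with $k,k'\in\{0,\dots,n\}^2$. Each transition has a *defect* $\Delta(n,k,k')\in\mathbb Z^2$. For the active stack $j$,
$$\Delta_j=\begin{cases}3k'_j-k_j-2yn&\text{for a push of }y,\\ 3k_j-k'_j-2yn&\text{for a pop of }y.\end{cases}$$
For the other stack, $\Delta_j=k'_j-k_j$.

Each state $q$ has unknowns $u_q(k)$ and $v_q(k')$. The equations are as follows.

| Equation | Residual | Exponent |
|---|---|---|
| Start | $u_{q_0}(k)-1$ | $-\lVert k-k'\rVert_1$ |
| Copy, for each $q$ | $u_q(k)-v_q(k')$ | $-\lVert k-k'\rVert_1$ |
| Anchor, for each $q$ | $u_q(k)$ | $-\lVert k\rVert_1-\lVert k'\rVert_1$ |
| Step, for each transition $q\to q'$ | $9u_q(k)-v_{q'}(k')$ | $-\lVert\Delta\rVert_1$ |

The forms come from a fixed finite set and satisfy the stated bounds.

### The machine halts

Suppose that it halts after $L$ steps, and put $b=9^L$. Consider families of functions $F_q:[0,1]^2\to[0,b]$ that are $b$-Lipschitz in each coordinate. Define a map on such families by the following rules.

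- At a halting state, the new function is the constant $b$.
- At a push state, it is $\frac19F_{q'}\circ\pi_y$.
- At a pop state with successors $q^0,q^1$, it is $\frac19F_{q^y}\circ\pi_y^{-1}$ where the active coordinate lies in $\pi_y([0,1])$. On the middle third, interpolate linearly in that coordinate.

At nonhalting states, the new values lie in $[0,b/9]$ and the Lipschitz constants are at most $b/3$. The map thus preserves this closed class. It is a contraction with factor $1/9$ in the supremum norm, so it has a fixed point $F$.

Every pop in the run removes a previously pushed bit. Following the run from any $z\in[0,1]^2$ therefore gives $F_{q_0}(z)=9^{-L}b=1$.

Set $u_q(k)=F_q(k/n)$ and $v_q(k')=F_q(k'/n)$. The start residual is zero, and the anchor terms sum to $O(1)$.

For a push we have $9F_q=F_{q'}\circ\pi_y$, and for a pop we have $9F_q\circ\pi_y=F_{q'}$. In both cases the step residual is at most $9b\lVert\Delta\rVert_1/n$ in absolute value, for all $k,k'$. For fixed $k$, the map $k'\mapsto\Delta$ is injective. Each step equation thus contributes at most
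$$\frac{81b^2(n+1)^2}{n^2}\sum_{\Delta\in\mathbb Z^2}\rho^{-\lVert\Delta\rVert_1}\lVert\Delta\rVert_1^2=O(1).$$
The same bound covers the copy equations. Hence $\sup_nE_n<\infty$.

### The machine does not halt

Let $q_0,q_1,\dots$ be its run, and let $n\ge9$. Take any values of the unknowns. Let $E$ be the resulting sum in (5), and put $\varepsilon=\sqrt{\rho E}$.

*A uniform bound.* Join $0$ to $k$ by a monotone lattice path. Then $u_q(k)$ is a signed sum of one anchor residual and at most $4n$ distinct copy residuals. Each has weight at least $1/\rho$, so $|u_q(k)|\le\sqrt{4n+1}\,\varepsilon$. Summing over the lattice gives
$$\lVert u_q\rVert_2\le5n^{3/2}\varepsilon. \tag{16}$$

*Following the run on the lattice.* Put $m=\lfloor\log_3n\rfloor-1$, so that $n/9<3^m\le n/3$. Let $\mathcal B_0$ be the set of integer points in $[n/3,2n/3]^2$. It has at least $(n/4)^2$ elements.

From each such point, follow the first $m$ transitions of the run. A push replaces $k_j$ by the integer nearest to $(k_j+2yn)/3$. A pop replaces it by $3k_j-2yn$.

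These points stay in $\{0,\dots,n\}^2$. To see this, write $k_j/n=\pi(\zeta_j)$, where $\pi$ composes the push maps of the bits currently on stack $j$. A pop leaves $\zeta_j$ unchanged. Rounding in a push at step $i$ changes it by at most $3^{i-1}/n$. The total change is less than $3^m/(2n)\le1/6$, so $\zeta_j$ remains in $[0,1]$.

Let $\mathcal B_i$ be the set reached after $i$ steps, and let $N_i$ be the $\ell_2$ norm of $u_{q_i}$ on $\mathcal B_i$. Every lattice step has $\lVert\Delta\rVert_1\le1$ and is at most three-to-one. The step and copy equations give
$$9N_i\le\varepsilon+\sqrt3\,(\varepsilon+N_{i+1}),$$
and therefore $N_i\le\varepsilon/3+3^{-3/2}N_{i+1}$. Iterating and using (16),
$$N_0\le\varepsilon+3^{-3m/2}\cdot5n^{3/2}\varepsilon\le136\,\varepsilon.$$
The start equation gives $n/4\le|\mathcal B_0|^{1/2}\le N_0+\varepsilon\le137\varepsilon$. Hence $E\ge n^2/(548^2\rho)$. ∎

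## Appendix E: Proof of Lemma 4

For each equation $e$, introduce unknowns $\phi_e(k,i)$ and $\phi'_e(k,i')$. Replace $e$ by three equations, with residuals
$$\phi_e-r_e,\qquad \phi_e-\phi'_e,\qquad \phi_e$$
and respective exponents
$$w_e-i-i',\qquad w_e-|i-i'|,\qquad w_e+i+i'-2n.$$
Minimizing over the new unknowns separately for each $(e,k)$ leaves $\eta_n\rho^{w_e}r_e(k)^2$, where
$$\eta_n=\min_{\phi,\phi'}\sum_{i,i'=0}^n\Big[\rho^{-i-i'}(\phi_i-1)^2+\rho^{-|i-i'|}(\phi_i-\phi'_{i'})^2+\rho^{i+i'-2n}\phi_i^2\Big].$$

The choice $\phi_i=\phi'_i=1-i/n$ gives $\eta_n=O(1/n)$.

For the lower bound, consider the sequence $1,\phi_0,\phi'_0,\phi_1,\dots,\phi'_{n-1},\phi_n,0$. Its $2n+2$ consecutive differences sum to $-1$, and each appears in the objective with weight at least $1/\rho$. Cauchy–Schwarz gives $\eta_n\ge1/(\rho(2n+2))$. ∎

## Appendix F: Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Apply Lemma 4 twice to the system of Lemma 3. The result has eight registers. Its forms lie in a fixed finite set, with coefficients at most $6$ in absolute value.

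If the machine halts, the energy is $O(n^{-2})$ and is summable. Otherwise it is bounded below by a positive constant for all $n\ge9$. Apply Lemma 2 with $d=8$, $\beta=7$ and $\rho=\lambda^{1/63}$. The network and its drop probabilities do not depend on the machine, and the two conclusions follow. An algorithm for Problem 2 on this network would therefore decide the halting problem. ∎

*Corollary 1.* Take $\rho=2$ and $\lambda=2^{63}$ above, and write $CS_t=C_XX^0_t+C_UU_t$. Replace the plant at node $0$ by $X^0_{t+1}=W^0_t$. Add a node with perfect links from all other nodes, no outgoing links and no action. Give it the plant
$$Y_{t+1}=\lambda Y_t+C_XX^0_t+C_UU_t,\qquad Y_0=0.$$
Then $Y_{t+1}=C_X\tilde X_t+C_U\tilde U_t$, where
$$\tilde X_t=\sum_{s\le t}\lambda^{t-s}X^0_s,\qquad \tilde U_t=\sum_{s\le t}\lambda^{t-s}U_s.$$
The process $\tilde X$ obeys (6), and the histories of $X^0$ and $\tilde X$ determine each other. Since each controller remembers its own past, $U\mapsto\tilde U$ is a bijection between the feasible action processes of the two systems.

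Thus $\mathbb E|Y_{t+1}|^2$ is the expected stage cost in Theorem 3. The state can be kept bounded in mean square exactly when the machine halts. ∎
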